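# On the Convergence of Tsetlin Machines in Polynomial Time and under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tsetlin Machine (TM) learns conjunctive clauses with teams of finite automata. Its known convergence theorems concern an infinite time horizon and, beyond one input bit, correct labels. This article gives a finite-time analysis for any number of bits and for arbitrary data, with the feedback rules unchanged. We prove that a suitably large TM predicts almost as well as the best real-weighted vote of short clauses, on every sequence of examples. For clauses of fixed length, the size of the machine and the training time are polynomial. It follows that the TM is Bayes consistent for every distribution, and that its vote estimates the conditional probability of the class. It also follows that the TM learns $k$-DNF formulas, and the noisy XOR of $k$ out of $n$ bits, in time $n^{O(k)}$ for fixed $k$ and under any input distribution. The proof shows that the two feedback types together perform an approximate kernel gradient descent, with a learning rate set by the hyper-parameter $T$.

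## 1 Introduction

The Tsetlin Machine (TM) of Granmo [1] classifies a binary input by a vote among conjunctive clauses. In each clause, every literal has a Tsetlin Automaton (TA) [2] that decides whether the literal takes part. One type of feedback fits a clause to the examples that it should accept. A second type makes it reject the others. A voting target $T$ controls how often feedback is given.

The resulting model consists of logical rules, and its training needs only counters, which suits hardware [3]. The same design makes the TM hard to analyze. The automata of a clause interact through the output of the clause, the clauses interact through the vote, and no objective function is specified.

Earlier analyses treat training as a Markov chain and study its limit. Zhang et al. [4] handled one input bit, with and without noise. Jiao et al. established almost sure convergence for noise-free XOR [5], and then for AND and OR [6]. Belaid et al. [7] treated conjunctions of any length for a modified algorithm, whose automata do not interact. The closest work is that of Zhang, Jiao and Granmo [8], who extend the analysis of the TM itself to more than two bits. They show that irrelevant inputs do not prevent almost sure convergence, whereas wrong labels prevent exact convergence. To our knowledge, neither a polynomial bound on the training time nor a general bound on the prediction error under noise has been proved.

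It has also remained unclear what the TM optimizes. Helin et al. [9] derived a probability score from the vote by assuming that the two feedback types are in balance, and supported it by experiments. Sharma et al. [10] related the weighted TM to the perceptron. Shende et al. [11] replaced the rule that triggers feedback in order to give the machine an explicit loss.

**Paper Contributions.** Our main result, Theorem 2, is a regret bound for the standard TM with unweighted clauses of both polarities. Consider any real-weighted vote of clauses with at most $k$ literals and total absolute weight at most $B$. Over any sequence of
$$R=B^2(2^kn/\varepsilon)^{O(k)}$$
examples with $n$ bits, the average loss of the TM exceeds that of this vote by at most $\varepsilon$. Nothing is assumed about the inputs or the labels, and the hyper-parameters are polynomial in $R$. For independent examples, Theorem 3 deduces the following.

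- The TM is Bayes consistent for every distribution, and the score of [9] converges to the true conditional probability.
- If the distribution of the label depends on only $k$ unknown bits, the TM comes close to the Bayes error in polynomial time. This includes XOR with label noise and irrelevant inputs.
- The TM learns $k$-DNF in polynomial time under every distribution. It learns polynomial-size DNF in quasi-polynomial time under the uniform distribution.

These theorems concern machines with many clauses, many states and a large granularity parameter $s$ (see Remark 3). Theorem 1 adds a simpler result for the one-polarity machine of [5], which holds for every $s$ and $T$ on noise-free data.

The kernel viewpoint is borrowed from the theory of wide neural networks [12, 13], and the final convexity step is that of online gradient descent [14]. Here, however, the initial kernel is linear and cannot express XOR, so the proof has to follow the kernel as it changes. For this we adapt two general ideas: the deletion of variables in the cavity method [15], and the energy inequalities of dissipative systems [16].

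**Paper Organization.** Section 2 specifies the machine and its training. Section 3 states and proves the results. Section 4 concludes.

## 2 Review of the Tsetlin Machine

We use the machine of [1, 5], writing both bits and labels as $\pm1$.

### 2.1 Tsetlin Automata (TA)

A TA has states $1,\dots,2N$. It *excludes* its literal in states $1,\dots,N$ and *includes* it in the other states. Feedback raises or lowers the state by one, unless this would leave the range.

### 2.2 Tsetlin Machines (TMs)

The input is $x\in\{-1,1\}^n$. A *literal* $\ell$ is one of the $n$ coordinate functions or the negative of one. It is true on $x$ if $\ell(x)=1$. A clause has one TA for each of the $2n$ literals, and we identify it with its set $C$ of included literals. We put $C(x)=1$, and say that $C$ *fires*, if all its literals are true. Otherwise $C(x)=0$.

The machine has $m$ clauses of each polarity $\sigma\in\{+1,-1\}$. For a positive integer $T$, its normalized vote is
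$$f(x)=\frac1T\Big(\sum_{j=1}^m C_j^+(x)-\sum_{j=1}^m C_j^-(x)\Big).$$
Empty clauses fire during training, but they are left out during testing. We write $\hat f$ for the normalized vote without them. The prediction is the sign of $\hat f(x)$, with ties broken arbitrarily.

### 2.3 The Tsetlin Machine Game for Learning Patterns

#### 2.3.1 The Feedback

Let $\operatorname{clip}(z)=\max(-1,\min(1,z))$. On an example $(x,y)$, each clause is selected independently with probability
$$u=\frac{1-\operatorname{clip}(yf(x))}{2}.\tag{1}$$
This is $u_1$ of [5] for a positive example and $u_2$ for a negative one. A selected clause of polarity $\sigma$ receives Type I feedback if $\sigma y=1$, and Type II feedback otherwise. Its TAs then move independently as follows.

| Situation | Type I | Type II |
|---|---|---|
| $C(x)=1$, literal true | raise with probability $1-1/s$ | no move |
| $C(x)=1$, literal false | lower with probability $1/s$ | raise |
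| $C(x)=0$ | lower with probability $1/s$ | no move |

These are Tables 1 and 2 of [5], written as moves.

We measure performance with the modified Huber loss [17], scaled as
$$L(z)=\begin{cases}-z,& z\le-1,\\ (1-z)^2/4,& -1\le z\le 1,\\ 0,& z\ge1.\end{cases}$$
This function is nonnegative, convex and 1-Lipschitz. Eq. (1) says that $u=-L'(yf(x))$.

#### 2.3.2 The Training Process

As in [5], each TA starts in a random excluding state. We take these states to be independent and uniform. The *depth* of a TA is $N+1$ minus its initial state, so it is uniform on $\{1,\dots,N\}$.

In round $t=1,2,\dots$ the machine receives $(x_t,y_t)$ and is updated. The votes before this update are $f_t$ and $\hat f_t$, and the selection probability is $u_t$. We put $r_t=y_tu_t$.

## 3 Proof of the Convergence in Polynomial Time

Subsection 3.1 treats noise-free data, where some clauses can be shown never to go wrong. Subsection 3.2 treats arbitrary data by following the whole population of clauses. The two subsections are independent.

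### 3.1 The Simplest Structure: One Polarity and No Noise

In this subsection only, the machine has $m$ positive clauses and no negative ones, as in [5]. It predicts $+1$ exactly when $\hat f(x)\ge1$.

**Theorem 1.** *Let the labels be given by a DNF with $q\ge1$ terms, each having between $1$ and $k$ literals. Let $s\ge1$, $T\ge1$ and $0<\delta<1$ be arbitrary, and suppose that*
$$N\ge4nk,\qquad m\ge T\lceil 2N^k\ln(qT/\delta)\rceil.$$
*With probability at least $1-\delta$ over the initialization, on every infinite sequence of examples, the TM makes at most $2Nm/T$ prediction errors after the first negative example.*

For the smallest permitted $N$ and $m$, the bound is $O((4nk)^{k+1}\ln(2qT/\delta))$. In effect, the machine carries out Valiant's elimination algorithm [18].

*Proof.* Call a clause *reserved* for a term $D$ if the literals of $D$ have depth $1$ and all other literals have depth greater than $k$. This has probability at least $N^{-k}(1-k/N)^{2n}\ge N^{-k}/2$. Divide the clauses into $T$ groups of size at least $2N^k\ln(qT/\delta)$. By a union bound, with probability at least $1-\delta$ every group contains a reserved clause for every term. Assume this event.

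We show by induction on the round that Type I feedback is never given, and that every clause reserved for $D$ stays a subset of $D$.

A positive example satisfies some term. Hence at least $T$ reserved clauses fire, and $u=0$.

A negative example falsifies a literal of $D$. If a clause reserved for $D$ fires and is selected, this literal was excluded and now becomes included. This can happen at most $k$ times, which is too few to include a literal outside $D$. The induction is complete.

On the first negative example all clauses are empty and $u=1$, so every reserved clause becomes nonempty. All later positive examples are therefore predicted correctly.

An error on a negative example gives $u=1$, so at least $T$ firing clauses receive Type II feedback. In each of them, an excluding TA of the first input bit is raised. No TA is ever lowered, so this happens at most $2N$ times per clause. There are thus at most $2Nm/T$ such errors. ∎

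### 3.2 Structures with Both Polarities and Arbitrary Data

Fix the number of rounds $R$, and let $\varepsilon,\delta\in(0,1/2]$. Throughout this subsection we assume
$$N=\Big\lceil \frac{10^5n^3R}{\varepsilon^2}\Big\rceil,\qquad s\ge NR,\qquad m\ge3N^2R\ln\frac m\delta,\qquad \frac{\varepsilon}{200n}\le\eta:=\frac{m}{TN}\le\frac{\varepsilon}{100n}.\tag{2}$$
One may take $s=NR$, $m=O(N^2R\ln(N/\delta))$ and $T=\lceil100nm/(\varepsilon N)\rceil$. Training takes $O(mnR)$ TA operations. We write $\lambda=R/N$, so that $n^3\lambda\le10^{-5}\varepsilon^2$.

For $S\subseteq\{1,\dots,n\}$, let $\chi_S(x)$ be the product of the coordinates of $x$ in $S$. We compare the TM with the class
$$\mathcal G(k,B)=\Big\{\sum_{|S|\le k}g_S\chi_S\ :\ \sum_S|g_S|\le B\Big\}.$$
A clause with at most $k$ literals lies in $\mathcal G(k,1)$. Hence $\mathcal G(k,B)$ contains all votes of such clauses with total absolute weight at most $B$.

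The analysis uses the following objects.

**Ideal clauses.** A *record* is any fixed sequence $(x_t,y_t,u_t)_{t\le R}$ with $u_t\in\{0,\frac1{2T},\frac2{2T},\dots,1\}$. It need not satisfy (1). Given a record, put $r_t=y_tu_t$ and
$$\alpha_t^\sigma(\ell)=\frac{1+\sigma y_t\ell(x_t)}2,\qquad \sigma\in\{-1,0,1\}.$$
Note that $\sum_\ell\alpha_t^\sigma(\ell)=n$.

Let $A$ be a set of literals. The *ideal clause* of polarity $\sigma=\pm1$ with $A$ deleted has independent uniform depths $d_\ell\in\{1,\dots,N\}$, and counters $h_\ell$ that start at $0$. At any time it consists of the literals $\ell\notin A$ with $h_\ell\ge d_\ell$. In round $t$ it is selected independently with probability $u_t$. If it is selected and fires on $x_t$, every counter with $\alpha_t^\sigma(\ell)=1$ increases by one. For $A=\emptyset$, this is the feedback table with $1/s$ replaced by $0$.

For $D$ disjoint from $A$, let $P_t^{\sigma,A}(D)$ be the probability that this clause equals $D$ before round $t$.

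**A linear recursion.** Consider real arrays $p=(p^A(D))$ indexed by disjoint sets of literals, with the norm $\|p\|=\max_A\sum_D|p^A(D)|$. Define
$$(G_t^\sigma p)^A(D)=\sum_{\ell\in D}\alpha_t^\sigma(\ell)\,(D\setminus\ell)(x_t)\,p^{A\cup\ell}(D\setminus\ell)-D(x_t)\sum_{\ell\notin A\cup D}\alpha_t^\sigma(\ell)\,p^{A\cup\ell}(D).\tag{3}$$
For $\sigma\in\{-1,0,1\}$, let $p_1^{\sigma,A}$ be the unit mass at $D=\emptyset$, and let
$$p_{t+1}^\sigma=p_t^\sigma+\frac{u_t}N\,G_t^\sigma p_t^\sigma.\tag{4}$$
Induction on $t$ gives two symmetries.

- **(S1)** $p_t^{0,A}(D)$ depends on $A$ only through $|A|$, because $\alpha_t^0\equiv1/2$.
- **(S2)** $p_t^{\sigma,A}(\emptyset)=p_t^{-\sigma,-A}(\emptyset)$, because $\alpha_t^\sigma(\ell)=\alpha_t^{-\sigma}(-\ell)$. Here $-A=\{-\ell:\ell\in A\}$.

By (S1), we may define $\mu_t(C)=p_t^{0,\{\ell\}}(C)$ using any $\ell\notin C$. For the set of all literals, which never fires, use $p_t^{0,\emptyset}(C)$ instead. Put
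$$F_t(x)=N\sum_D\big(p_t^{+,\emptyset}(D)-p_t^{-,\emptyset}(D)\big)D(x),$$
$$w_t^\sigma=p_t^\sigma-p_t^0,\qquad W_t(D)=\max_{\sigma,\ A\cap D=\emptyset}|w_t^{\sigma,A}(D)|.$$

**Weights and energy.** Let $M_1$ be the unit mass at $\emptyset$, and let
$$M_{t+1}(D)=M_t(D)+\frac{u_t}{2N}\sum_{\ell\in D}(D\setminus\ell)(x_t)\,M_t(D\setminus\ell).\tag{5}$$
This is (4) for $\sigma=0$ without its negative term, so $M_t$ is nondecreasing in $t$. For any sequence $X_1,X_2,\dots$, write $\Delta X_t=X_t-X_{t-1}$, with $X_0=0$. Put
$$\nu_t(C)=\Delta M_t(C)+\frac nN M_t(C),\qquad \pi_t(C)=\sum_{\ell\in C}M_t(C\setminus\ell)+nM_t(C).$$
Finally, let $\phi_C(x)=C(x)\,x\in\mathbb R^n$, let $|\cdot|$ be the Euclidean norm, and define
$$\theta_C[a,b]=\sum_{t=a}^b r_t\phi_C(x_t),\qquad Q_t=\sum_C\sum_{\tau=1}^t\Delta M_\tau(C)\,|\theta_C[\tau,t]|^2,\qquad Q^*=\max_{t\le R}Q_t.$$
We call $Q_t$ the *energy*. Empty sums are zero. In quotients, $0/0=0$ and $a/0=\infty$ for $a>0$.

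We now list the steps of the analysis. All lemmas except Lemma 2 are deterministic and hold for every record.

**Lemma 1.** *For $\sigma=\pm1$ and $t\le R$, we have $\|P_t^\sigma-p_t^\sigma\|\le1/N$.*

**Lemma 2.** *With probability at least $1-\delta$ over the randomness of the TM, the following holds for all sequences of $R$ examples, all $t\le R$ and all $x$:*
$$|f_t(x)-\eta F_t(x)|\le7n\eta,\qquad|\hat f_t(x)-\eta F_t(x)|\le7n\eta.$$
*Here $F_t$ is computed from the record that the TM itself produces.*

**Lemma 3.** *For $t<R$ there are vectors $b_t(C)\in\mathbb R^n$ with $|b_t(C)|\le2nW_t(C)$ such that, for all $x$,*
$$F_{t+1}(x)-F_t(x)=\sum_C\big\langle r_t\mu_t(C)\phi_C(x_t)+u_tC(x_t)b_t(C),\ \phi_C(x)\big\rangle.$$

**Lemma 4.** *For $1\le t\le t'\le R$ and disjoint $A,C$, the following hold.*

(a) $0\le p_t^{0,A}(C)\le M_t(C)$, *and* $\sum_DM_t(D)\le2$.

(b) $(1-n\lambda)\Delta M_t(C)-\frac nNM_t(C)\le\Delta p_t^{0,A}(C)\le\Delta M_t(C)$. *In particular,* $|\Delta p_t^{0,A}(C)|\le\nu_t(C)$.

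(c) $\sum_{\tau\le t}\nu_\tau(C)\le2M_t(C)$. *If $t<R$, then* $u_tC(x_t)\pi_t(C)\le2N\nu_{t+1}(C)$.

(d) $\sum_DM_t(D)|\theta_D[t,t']|^2\le4Q^*$, *and* $\sum_D\sum_{\tau\le t}\nu_\tau(D)|\theta_D[\tau,t]|^2\le2Q^*$.

**Lemma 5.** *For $t\le R$,*
$$V_t:=\sum_D\frac{W_t(D)^2}{\pi_t(D)}\le\frac{48nQ^*}{N^2}.$$

**Lemma 6.** *For $t\le R$,*
$$\sum_{\tau\le t}r_\tau F_\tau(x_\tau)\ge\frac12Q_t-\frac\varepsilon{10}Q^*-nR.$$

**Lemma 7.** *Let $k\ge1$ and $H\ge k2^{k+1}$, and let $t_0\le R$ satisfy $\sum_{t<t_0}u_t\ge H$. Then, for $|S|\le k$,*
$$\Big|\sum_{t=t_0}^Rr_t\chi_S(x_t)\Big|\le2^{k^2}\Theta,\qquad\text{where }\ \Theta^2=4Q^*\Big(\frac{2^{k+2}N}H\Big)^k.$$

**Theorem 2.** *Assume (2), and let the integer $k\ge1$ and the real number $B\ge1$ satisfy*
$$R\ge B^2\big(150\cdot2^kn/\varepsilon\big)^{3k+3}.\tag{6}$$
*With probability at least $1-\delta$ over the randomness of the TM, for every sequence of $R$ examples and every $g\in\mathcal G(k,B)$,*
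$$\frac1R\sum_{t=1}^RL\big(y_t\hat f_t(x_t)\big)\le\frac1R\sum_{t=1}^RL\big(y_tg(x_t)\big)+\varepsilon.$$

**Theorem 3.** *Assume (2) with $\delta=\varepsilon$, and assume (6). Let the examples be drawn independently from any distribution on $\{-1,1\}^n\times\{-1,1\}$. Stop training before an independent, uniformly random round $t_*\le R$, and put $\bar f=\operatorname{clip}(\hat f_{t_*})$. For a fresh example $(x,y)$, let $\hat y$ be the prediction, and let*
$$g^*(x)=\mathbb E[y\mid x],\qquad\Gamma=\min_{g\in\mathcal G(k,B)}\mathbb EL(yg(x))-\mathbb EL(yg^*(x)).$$
*Then, averaging over both the training and the fresh example,*
$$\mathbb E\big(\bar f(x)-g^*(x)\big)^2\le4\Gamma+8\varepsilon,\qquad \Pr(\hat y\ne y)\le\text{Bayes error}+\sqrt{4\Gamma+8\varepsilon}.\tag{7}$$
*In the following cases, $k$, $B$ and $R$ can be chosen as stated.*

(a) *For every distribution, $\Gamma=0$ with $k=n$ and $B=2^{n/2}$. Letting $\varepsilon\to0$ gives Bayes consistency, uniformly over all distributions on $n$ bits.*

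(b) *If $g^*$ depends on at most $k$ bits, then $\Gamma=0$ with $R=(2^kn/\varepsilon)^{O(k)}$.*

(c) *If $y$ is given by a $k$-DNF, then $\Gamma=0$ with $R=(2^kn/\varepsilon)^{O(k)}$.*

(d) *If $x$ is uniform and $y$ is given by a DNF with $q\ge1$ terms, then $\Gamma\le\varepsilon$ with $R=(nq/\varepsilon)^{O(\log(q/\varepsilon))}$.*

The steps fit together as follows. Lemmas 1 and 2 replace the random machine by the recursion (4). Lemma 3 splits each update into a kernel gradient step and a remainder, which arises because the two polarities drift apart. Lemmas 4 and 5 bound this drift in terms of the energy. Lemma 6 then shows that the gradient steps outweigh the remainders. The selection rule (1) caps the left side of Lemma 6, so the energy stays small. By Lemma 7, small energy means that the residuals $r_t$ are almost uncorrelated with all functions of low degree. Convexity turns this into Theorem 2.

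#### 3.2.1 Proof of Lemma 1 and Lemma 2

*Proof of Lemma 1.* Fix $\sigma$ and $A$. Let $C_t$ and $h_\ell(t)$ be the ideal clause and its counters before round $t$. For a set $J$ of literals disjoint from $A\cup D$, we claim that
$$\Pr\big(C_t=D,\ d_\ell=h_\ell(t)+1\text{ for all }\ell\in J\big)=N^{-|J|}P_t^{\sigma,A\cup J}(D).\tag{8}$$

Run the clause with $A\cup J$ deleted on the same depths and selections. The counters of the two runs agree up to and including the first time at which $h_\ell\ge d_\ell$ for some $\ell\in J$. Counters never decrease, so the event in (8) is the same event for both runs. The second run is independent of $(d_\ell)_{\ell\in J}$, and $1\le h_\ell(t)+1\le R\le N$. This proves (8).

Let $J_t$ be the set of $\ell\notin A\cup C_t$ with $\alpha_t^\sigma(\ell)=1$ and $d_\ell=h_\ell(t)+1$. If the clause is selected and fires, it becomes $C_t\cup J_t$. Otherwise it is unchanged.

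Write $\mathbf e_C$ for the unit mass at $C$. In the case that the clause is selected and fires, replace its increment
$$\mathbf e_{C_t\cup J_t}-\mathbf e_{C_t}\qquad\text{by}\qquad\sum_{\ell\in J_t}(\mathbf e_{C_t\cup\ell}-\mathbf e_{C_t}).$$
By (8) for single literals, the expected increment then becomes exactly $\frac{u_t}N(G_t^\sigma P_t^\sigma)^A$.

The replacement changes nothing if $|J_t|\le1$. Otherwise its error in $\ell_1$ norm is $2|J_t|\le2|J_t|(|J_t|-1)$. By (8) for pairs of literals, the expected error is at most $2n^2/N^2$.

From (3) we have $\|G_t^\sigma p\|\le2n\|p\|$. Hence
$$\|P_{t+1}^\sigma-p_{t+1}^\sigma\|\le\Big(1+\frac{2n}N\Big)\|P_t^\sigma-p_t^\sigma\|+\frac{2n^2}{N^2}.$$
Since $P_1^\sigma=p_1^\sigma$, the difference for $t\le R$ is at most $2n^2\lambda e^{2n\lambda}/N\le1/N$. ∎

*Proof of Lemma 2.* Draw all the randomness of the machine in advance. It consists of the depths, a uniform variable in $(0,1)$ for each clause and round, and a flag for each TA and round. Each flag is set with probability $1/s$. A clause is selected when its uniform variable is below $u_t$. Type I feedback raises a true literal of a firing clause unless its flag is set, and it lowers any other literal whose flag is set.

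Fix a record, and drive the machine with the values $u_t$ from this record in place of (1). The $2m$ clauses are now independent. A clause with no flag set is an ideal clause with $A=\emptyset$. Some flag of a given clause is set with probability at most $2nR/s\le2n/N$.

By Lemma 1, the mean of $f_t(x)$ therefore differs from $\eta F_t(x)$ by at most
$$\frac{2m}T\cdot\frac{2n+1}N\le6n\eta.$$
The same holds for $\hat f_t(x)$, because the term $D=\emptyset$ of $F_t$ vanishes by (S2).

By Hoeffding's inequality [19], a sum of $2m$ independent variables, each with a range of length $1$, deviates from its mean by more than $a$ with probability at most $2e^{-a^2/m}$. Take $a=n\eta T=nm/N$. Each inequality of the lemma then fails with probability at most
$$2e^{-n^2m/N^2}\le2(\delta/m)^{3nR}.$$

By (2), we have $2T+1\le m$ and $4R2^n\le m^n$. So there are at most $(2^{n+1}m)^R\le m^{(n+1)R}$ records. A union bound over records, rounds, inputs and the two votes bounds the failure probability by
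$$m^{(n+1)R}\cdot4R2^n\cdot(\delta/m)^{3nR}\le\delta.$$

On any sequence of examples, the actual TM coincides with the machine driven by its own record. That record is among those covered by the union bound. ∎

#### 3.2.2 Proof of Lemma 3

*Proof.* For $\ell\notin C$ we have $(C\cup\ell)(x)-C(x)=C(x)(\ell(x)-1)/2$. Thus (3) and (4) give
$$F_{t+1}(x)-F_t(x)=u_t\sum_CC(x_t)C(x)\sum_{\ell\notin C}\frac{\ell(x)-1}2\sum_{\sigma=\pm1}\sigma\,\alpha_t^\sigma(\ell)\,p_t^{\sigma,\{\ell\}}(C).$$
The innermost sum equals $y_t\ell(x_t)\mu_t(C)+c(C,\ell)$, where
$$c(C,\ell)=\sum_{\sigma=\pm1}\sigma\,\alpha_t^\sigma(\ell)\,w_t^{\sigma,\{\ell\}}(C),\qquad|c(C,\ell)|\le W_t(C).$$

If $C(x)=1$, none of the $n$ literals that are false on $x$ lies in $C$. Hence
$$\sum_{\ell\notin C}\frac{\ell(x)-1}2\,\ell(x_t)=-\sum_{\ell:\,\ell(x)=-1}\ell(x_t)=\langle x_t,x\rangle.$$
This gives the first term in the lemma.

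It remains to write $\sum_{\ell\notin C}c(C,\ell)\,C(x)(\ell(x)-1)/2$ in the form $\langle b_t(C),\phi_C(x)\rangle$. The function $C(x)\ell(x)$ is a coordinate of $\phi_C(x)$, up to a fixed sign. If $C\ne\emptyset$, the same is true of $C(x)$, since $C(x)=C(x)\ell'(x)$ for any $\ell'\in C$. If $C=\emptyset$, then (S1) and (S2) give $c(\emptyset,-\ell)=-c(\emptyset,\ell)$, so the constant terms cancel.

In either case we obtain at most $4n$ signed coordinates of $\phi_C(x)$, each with a coefficient of size at most $W_t(C)/2$. Thus $|b_t(C)|\le2nW_t(C)$. ∎

#### 3.2.3 Proof of Lemma 4 and Lemma 5

*Proof of Lemma 4.* We show by induction on $t$, for all $A$ at once, that
$$\Big(1-\frac{n(t-1)}N\Big)M_t(C)\le p_t^{0,A}(C)\le M_t(C).$$
This is an equality for $t=1$. Suppose it holds at $t$. In (4), the first sum of (3) then adds an amount between $(1-n(t-1)/N)\Delta M_{t+1}(C)$ and $\Delta M_{t+1}(C)$. The second sum subtracts an amount between $0$ and $\frac nNM_t(C)\le\frac nNM_{t+1}(C)$. This proves the inductive step, and also (b), whose case $t=1$ is immediate.

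By (5), the total mass of $M_t$ grows by a factor of at most $1+n/N$ per round. It therefore stays below $e^{n\lambda}\le2$, which completes (a).

For (c), monotonicity of $M_t$ gives $\sum_{\tau\le t}\nu_\tau(C)\le(1+n\lambda)M_t(C)$. Since $C(x_t)\le(C\setminus\ell)(x_t)$, Eq. (5) gives
$$u_tC(x_t)\pi_t(C)\le2N\Delta M_{t+1}(C)+nM_t(C)\le2N\nu_{t+1}(C).$$

For (d), write $M_t=\sum_{\tau\le t}\Delta M_\tau$. For $\tau\le t$ we have $\theta_D[t,t']=\theta_D[\tau,t']-\theta_D[\tau,t-1]$. The first sum in (d) is therefore at most $2Q_{t'}+2Q_{t-1}\le4Q^*$. By this bound and the definition of $\nu_\tau$, the second sum is at most $Q_t+4n\lambda Q^*\le2Q^*$. ∎

*Proof of Lemma 5.* We use induction on $t$, starting from $V_1=0$. Let $t<R$, and assume the bound for $V_1,\dots,V_t$. By (4),
$$Nw_{t+1}^\sigma=\sum_{\tau\le t}u_\tau(G_\tau^\sigma-G_\tau^0)p_\tau^0+\sum_{\tau\le t}u_\tau G_\tau^\sigma w_\tau^\sigma.\tag{9}$$
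Define
$$\beta(C)=\sum_{\tau\le t}\nu_\tau(C)|\theta_C[\tau,t]|,\qquad\gamma(C)=\sum_{\tau\le t}u_\tau C(x_\tau)W_\tau(C),\qquad Z=\beta+\gamma.$$

The operator $u_\tau(G_\tau^\sigma-G_\tau^0)$ is given by (3) with $\alpha_\tau^\sigma(\ell)$ replaced by $\sigma r_\tau\ell(x_\tau)/2$. For any literal $\ell$ and any $A'$ disjoint from $C$, summation by parts and Lemma 4(b) give
$$\Big|\sum_{\tau\le t}p_\tau^{0,A'}(C)\,r_\tau\ell(x_\tau)C(x_\tau)\Big|\le\Big|\sum_{\tau\le t}\Delta p_\tau^{0,A'}(C)\,\theta_C[\tau,t]\Big|\le\beta(C).$$
So the entry $(A,D)$ of the first sum in (9) has size at most $\frac12\sum_{\ell\in D}\beta(D\setminus\ell)+n\beta(D)$. Directly from (3), the same entry of the second sum has size at most $\sum_{\ell\in D}\gamma(D\setminus\ell)+n\gamma(D)$. Hence
$$NW_{t+1}(D)\le\sum_{\ell\in D}Z(D\setminus\ell)+nZ(D).$$

The Cauchy–Schwarz inequality, with the weights that make up $\pi_{t+1}(D)$, gives
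$$\frac{N^2W_{t+1}(D)^2}{\pi_{t+1}(D)}\le\sum_{\ell\in D}\frac{Z(D\setminus\ell)^2}{M_{t+1}(D\setminus\ell)}+n\frac{Z(D)^2}{M_{t+1}(D)}.$$
Each $C$ occurs as $D\setminus\ell$ at most $2n$ times. Summing over $D$ and using $Z^2\le2\beta^2+2\gamma^2$, we obtain
$$N^2V_{t+1}\le6n\sum_C\frac{\beta(C)^2+\gamma(C)^2}{M_{t+1}(C)}.\tag{10}$$

Two more applications of Cauchy–Schwarz, with Lemma 4(c), give
$$\beta(C)^2\le2M_{t+1}(C)\sum_{\tau\le t}\nu_\tau(C)|\theta_C[\tau,t]|^2,$$
$$\gamma(C)^2\le\Big(\sum_{\tau\le t}u_\tau C(x_\tau)\pi_\tau(C)\Big)\sum_{\tau\le t}\frac{W_\tau(C)^2}{\pi_\tau(C)}\le4NM_{t+1}(C)\sum_{\tau\le t}\frac{W_\tau(C)^2}{\pi_\tau(C)}.$$
The last sum is finite by the inductive hypothesis. Insert these bounds in (10), and use Lemma 4(d) and the inductive hypothesis:
$$N^2V_{t+1}\le24n\Big(Q^*+N\sum_{\tau\le t}V_\tau\Big)\le24n(1+48n\lambda)Q^*\le48nQ^*.\qquad∎$$

#### 3.2.4 Proof of Lemma 6 and Lemma 7

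*Proof of Lemma 6.* Since $F_1=0$, Lemma 3 and an exchange of sums give $\sum_{\tau\le t}r_\tau F_\tau(x_\tau)=E_1+E_2$, where
$$E_1=\sum_C\sum_{\tau\le t}\mu_\tau(C)\big\langle r_\tau\phi_C(x_\tau),\theta_C[\tau+1,t]\big\rangle,$$
$$E_2=\sum_C\sum_{\tau<t}u_\tau C(x_\tau)\big\langle b_\tau(C),\theta_C[\tau+1,t]\big\rangle.$$

We have $|r_\tau\phi_C(x_\tau)|^2\le n$, so
$$2\big\langle r_\tau\phi_C(x_\tau),\theta_C[\tau+1,t]\big\rangle\ge|\theta_C[\tau,t]|^2-|\theta_C[\tau+1,t]|^2-n.$$
Summation by parts and Lemma 4(a), (b) and (d) yield
$$2E_1\ge\sum_C\sum_{\tau\le t}\Delta\mu_\tau(C)|\theta_C[\tau,t]|^2-2nR\ge(1-n\lambda)Q_t-4n\lambda Q^*-2nR.$$
Thus $E_1\ge\frac12Q_t-\frac52n\lambda Q^*-nR$.

For $E_2$, the bound on $b_\tau(C)$ and Cauchy–Schwarz give
$$|E_2|\le2n\Big(\sum_{\tau<t}V_\tau\Big)^{1/2}\Big(\sum_C\sum_{\tau<t}u_\tau C(x_\tau)\pi_\tau(C)\,|\theta_C[\tau+1,t]|^2\Big)^{1/2}.$$
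The first bracket is at most $48n\lambda Q^*/N$ by Lemma 5. The second is at most $4NQ^*$ by Lemma 4(c) and (d). Hence $|E_2|\le28\sqrt{n^3\lambda}\,Q^*$.

Finally, $n^3\lambda\le10^{-5}\varepsilon^2$ implies $\frac52n\lambda+28\sqrt{n^3\lambda}\le\varepsilon/10$. ∎

*Proof of Lemma 7.* Note that $H\le R\le N$. Call a clause $C$ *heavy* if
$$M_{t_0}(C)\ge\Big(\frac H{2^{k+2}N}\Big)^k.$$
By Lemma 4(d), every heavy clause satisfies $|\theta_C[t_0,R]|\le\Theta$.

We first show that any set of $j\le k$ bits supports a heavy clause with exactly one literal from each of these bits. There are $2^j$ clauses of this form, and exactly one of them fires on each input. So for one of them, say $C$, the numbers $c_t=u_tC(x_t)\in[0,1]$ satisfy $\sum_{t<t_0}c_t\ge H2^{-k}$.

Unroll (5) over the $j!$ orders of the literals of $C$. Every subset of $C$ fires whenever $C$ does. Therefore
$$M_{t_0}(C)\ge(2N)^{-j}\sum_{\substack{t_1,\dots,t_j<t_0\\ \text{distinct}}}c_{t_1}\cdots c_{t_j}\ge\Big(\frac{H2^{-k}-k}{2N}\Big)^j\ge\Big(\frac H{2^{k+2}N}\Big)^j,$$
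and $C$ is heavy.

Write $\rho_S=\sum_{t=t_0}^Rr_t\chi_S(x_t)$. We prove $|\rho_S|\le2^{j^2}\Theta$ for $1\le j=|S|\le k$ by induction on $j$. Choose $i\in S$, and a heavy clause $C$ as above on the bits $S\setminus\{i\}$. The $i$-th coordinate of $2^{j-1}\phi_C$ is a signed sum of the $2^{j-1}$ functions $\chi_{S'}$ with $i\in S'\subseteq S$. Hence
$$|\rho_S|\le2^{j-1}\Theta+(2^{j-1}-1)\,2^{(j-1)^2}\Theta\le2^{j^2}\Theta.$$

It remains to treat $S=\emptyset$. Every one-literal clause is heavy, since $M_{t_0}(\{\ell\})=\sum_{t<t_0}u_t/(2N)$. If $\ell$ is the first coordinate function, the first coordinate of $\phi_{\{\ell\}}-\phi_{\{-\ell\}}$ is the constant $1$. So $|\rho_\emptyset|\le2\Theta\le2^{k^2}\Theta$. ∎

#### 3.2.5 Proof of Theorem 2 and Theorem 3

*Proof of Theorem 2.* Assume the event of Lemma 2, take any sequence of examples, and consider the record that the TM produces. Lemmas 2 and 6 give, for all $t\le R$,
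$$\sum_{\tau\le t}r_\tau f_\tau(x_\tau)\ge\frac\eta2Q_t-\frac\varepsilon{10}\eta Q^*-8n\eta R.\tag{11}$$

By (1), each term on the left has the form $z(1-\operatorname{clip}(z))/2$, which is at most $1/8$. Also $8n\eta\le0.08\varepsilon$ by (2). Taking $t$ with $Q_t=Q^*$ in (11), we find that
$$\eta Q^*\le R.\tag{12}$$
Taking $t=R$ in (11) and using $Q_R\ge0$ now gives
$$-\sum_{t\le R}r_tf_t(x_t)\le0.18\,\varepsilon R.\tag{13}$$

Put $H=\varepsilon R/4$. By (6), $H\ge k2^{k+1}$ and $\varepsilon R\ge100$. Let $t_0$ be the first round with $\sum_{t<t_0}u_t\ge H$. If there is no such round up to $R$, let $t_0=R+1$. In both cases,
$$\sum_{t<t_0}u_t\le H+1\le0.26\,\varepsilon R.\tag{14}$$

By (2) and (12), we have $2^{k+2}N/H\le2^k(150n/\varepsilon)^3$ and $Q^*\le200nR/\varepsilon$. For $g\in\mathcal G(k,B)$, Lemma 7 and (6) therefore give
$$\Big(\sum_{t=t_0}^Rr_tg(x_t)\Big)^2\le B^2\,\frac{800nR}\varepsilon\Big(\frac{150\cdot2^kn}\varepsilon\Big)^{3k}\le(0.25\,\varepsilon R)^2.\tag{15}$$
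This also holds when $t_0=R+1$, since the sum is then empty.

As $L$ is convex and $u_t=-L'(y_tf_t(x_t))$, every real $a$ satisfies
$$L(y_tf_t(x_t))\le L(y_ta)+r_ta-r_tf_t(x_t).$$
For $t<t_0$ take $a=y_t$, so that $L(y_ta)=0$ and $r_ta=u_t$. For $t\ge t_0$ take $a=g(x_t)$. Summing, and using $L\ge0$ and (13)–(15), we get
$$\sum_{t\le R}L(y_tf_t(x_t))\le\sum_{t\le R}L(y_tg(x_t))+0.69\,\varepsilon R.$$

By Lemma 2, $|\hat f_t-f_t|\le14n\eta\le0.14\varepsilon$. Since $L$ is 1-Lipschitz, the theorem follows. ∎

*Proof of Theorem 3.* For every real $a$,
$$L(y\operatorname{clip}(a))=\frac{(y-\operatorname{clip}(a))^2}4\le\min\{1,L(ya)\}.$$
The vote $\hat f_t$ is independent of $(x_t,y_t)$. Take expectations in Theorem 2, bounding the clipped loss by $1$ on the failure event. For every $g\in\mathcal G(k,B)$, this gives
$$\tfrac14\mathbb E(y-\bar f(x))^2\le\mathbb EL(yg(x))+2\varepsilon.$$
Subtracting $\frac14\mathbb E(y-g^*(x))^2=\mathbb EL(yg^*(x))$ proves the first bound in (7).

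The excess of $\Pr(\hat y\ne y)$ over the Bayes error equals
$$\mathbb E\big[|g^*(x)|\,\mathbf 1\{\hat yg^*(x)<0\}\big]\le\mathbb E|\bar f(x)-g^*(x)|.$$
The second bound follows by Cauchy–Schwarz.

For (a) and (b), consider a function of $k$ bits with values in $[-1,1]$, extended by zero where it is undefined. By Parseval's identity and Cauchy–Schwarz, it belongs to $\mathcal G(k,2^{k/2})$. So we may take $g=g^*$.

For (c), let the terms be $D_1,\dots,D_q$, where $q\le(2n+1)^k$. Take $g=2\sum_jD_j-1\in\mathcal G(k,2q+1)$. Then $yg(x)\ge1$, so the loss of $g$ is zero.

For (d), take $k=\lceil\log_2(q/\varepsilon)\rceil$ and form the same $g$ from the terms with at most $k$ literals. This truncation is due to Verbeurgt [20]. The loss of $g$ is zero unless an omitted term is true, and it is at most $1$ in that case. That case has probability at most $q2^{-k}\le\varepsilon$. ∎

**Remark 1.** By Lemmas 2 and 3, the main part of each update to the vote is $\eta r_tK_t(x_t,\cdot)$, where
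$$K_t(x,x')=\langle x,x'\rangle\sum_C\mu_t(C)\,C(x)\,C(x').$$
This is a gradient step on $L$ with a positive semidefinite kernel and learning rate $\eta=m/(TN)$. The kernel has the form of the tangent kernel of a ReLU layer [12], with clauses as the gates. Initially $K_1(x,x')=\langle x,x'\rangle$, and all nonlinear terms arise during training.

**Remark 2.** The first bound in (7) says that $(1+\bar f)/2$, the score of [9], estimates $\Pr(y=1\mid x)$ in mean square. This is compatible with the failure of exact convergence under wrong labels in [8], because the vote can be accurate while the automata keep moving.

As an example, let $y$ be the XOR of $k$ unknown bits, flipped independently with probability $\zeta<1/2$. Then $|g^*|=1-2\zeta$. Under any input distribution, the TM therefore disagrees with the true XOR with probability at most $8\varepsilon/(1-2\zeta)^2$. For fixed $k$ and $\varepsilon$, training takes time $n^{O(k)}$. For comparison, statistical query algorithms have complexity $n^{\Omega(k)}$ on this problem [21].

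**Remark 3.** The constants and exponents have not been optimized, and the machines in (2) are far larger than those used in practice. In this regime, most clauses stay empty and the moves of probability $1/s$ are rare. The proof also relies on the random initial depths. We make no claim about noisy data for small $s$, or for automata that all start at the decision boundary. Finally, Theorem 3 concerns a random round. By Jensen's inequality, it also holds for the average of the clipped votes over all rounds. We have not proved it for the last round alone.

## 4 Conclusions

With its original feedback rules and suitable hyper-parameters, the TM competes with every weighted vote of short clauses on arbitrary data. It is Bayes consistent, its vote estimates the class probability, and it learns $k$-DNF and noisy functions of $k$ bits in polynomial time for fixed $k$. In the regime studied, the two polarities jointly descend the modified Huber loss, and $T$ sets the learning rate. Whether comparable guarantees hold under noise with few clauses and constant $s$ remains open.
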